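# A Gauss–Markov Theorem for Common Correlated Effects Estimation of Nonlinear Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a common correlated effects (CCE) estimator uses more cross-sectional averages than there are factors, the averages are asymptotically collinear. Chen and Zhang (2023) remove the surplus by principal components before fitting a nonlinear panel model. This paper asks what is lost by removing it. We derive the asymptotic distributions of the slope and average partial effect estimators that keep every average, allowing for heteroskedasticity and serial dependence. The surplus averages act as control variates. Keeping them implicitly estimates the factors by generalized least squares, whereas principal components use ordinary least squares. If the noise in the averages is strictly exogenous and has a separable covariance, no linear reduction has a smaller asymptotic variance, and each additional average weakly lowers it. The loss from principal components can be arbitrarily large unless the log Fisher information is affine in the index, a condition that logit and probit both fail. We also give bias corrections and standard errors that do not require the number of factors.

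## 1 Introduction

Fixed effects in nonlinear panel models can rarely be differenced out. When the number of periods $T$ is comparable to the number of units $N$, they can be estimated instead, at the cost of a bias of the same order as the standard error (Hahn and Newey, 2004; Fernández-Val and Weidner, 2016).

For interactive fixed effects, two routes are available. The first estimates slopes, factors and loadings jointly (Bai, 2009; Chen, Fernández-Val and Weidner, 2021; Zeleneev and Zhang, 2025). The second, the CCE approach of Pesaran (2006), replaces the factors by cross-sectional averages. Boneva and Linton (2017) extended it to binary choice with heterogeneous slopes, and Chen and Zhang (2023) to index models with a common slope.

With $m$ averages and $r<m$ factors, $m-r$ combinations of the averages contain only noise. Karabiyik, Reese and Westerlund (2017) show that these *degenerate regressors* alter the bias of the linear CCE estimator. For this reason Chen and Zhang (2023), following Chen (2022), keep only the first $r$ principal components of the averages. Juodis (2022) and Rücker, Vogt and Linton (2026) make similar reductions in other models.

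This paper asks whether the discarded combinations are useful. They contain no factor, but they are correlated with the error in the combinations that are kept. In a nonlinear model that error enters the asymptotic variance of the slope estimator. We obtain three results.

1. We derive the limit distribution of the estimator that keeps all averages. Its first-step error is that of a generalized least squares (GLS) estimate of the factors, although no weights are ever computed.
2. Under a Gauss–Markov condition on the noise, its variance is no larger than that of any reduced estimator. We characterize the likelihoods for which the gain over principal components can be arbitrarily large.
3. We construct bias corrections and standard errors that use neither $r$ nor an eigenvalue threshold.

**Table 1: First-order effect of using more factor proxies than factors**

| Setting | Effect |
|---|---|
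| Linear, least squares or principal components (Moon and Weidner, 2015; Liao et al., 2026) | None |
| Linear CCE (Karabiyik et al., 2017) | Bias changes, variance does not |
| Nonlinear CCE (this paper, under Assumption 3) | Bias changes, variance weakly falls |

The closest idea we know is due to Lubotsky and Wittenberg (2006). They show that entering several proxies separately in a linear regression, and then combining their coefficients, minimizes attenuation bias. Here the measurement error vanishes, the coefficients on the proxies are not consistently estimated, and the gain is in variance. In linear CCE, first-step error also reaches the limit distribution when the regressors contain factors that the averages miss (Juodis, Karabiyik and Westerlund, 2021; Stauskas and De Vos, 2024). We are not aware of a variance ranking in that literature. Our proofs borrow the rescaling of the degenerate directions from Karabiyik et al. (2017), and our bias formulas extend those of Chen and Zhang (2023).

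Section 2 defines the estimators and Section 3 states the results. Section 4 works out a logit example, and Section 5 concludes. All proofs are in the appendix.

## 2 The Model and the CCE Estimators

### 2.1 The Model

We observe an outcome $y_{it}$, regressors $x_{it}\in\mathbb R^k$, and variables $z_{it}\in\mathbb R^m$ to be averaged. The log likelihood of $y_{it}$ is $\ell(y_{it},\beta_0'x_{it}+c_{it})$, where
$$c_{it}=\lambda_i'f_t,\qquad z_{it}=\Gamma_if_t+e_{it},\qquad \lambda_i,f_t\in\mathbb R^r. \tag{1}$$
Factors and loadings are treated as nonrandom, and $k,m,r$ are fixed.

Chen and Zhang (2023) take $z_{it}=x_{it}$. We also allow $z_{it}$ to contain a constant, variables excluded from the outcome equation, or regressors interacted with group dummies.

**Example 1 (Binary choice).** $\ell(y,v)=y\log F(v)+(1-y)\log\{1-F(v)\}$, with $F$ logistic or standard normal.

**Example 2 (Counts and least squares).** $\ell(y,v)=yv-e^v$, or $\ell(y,v)=-(y-v)^2/2$.

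For any array, write
$$\langle a\rangle_i=T^{-1}\sum_ta_{it},\qquad \langle a\rangle=N^{-1}\sum_i\langle a\rangle_i,\qquad \bar a_t=N^{-1}\sum_ia_{it}.$$
Subscripts inside brackets are often dropped. The constant $M$ does not depend on $N$ or $T$. Other population quantities may.

### 2.2 The Full and Reduced CCE Estimators

**Assumption 1.** $\|f_t\|,\|\lambda_i\|,\|\Gamma_i\|\le M$ and $Ee_{it}=0$. The matrix $\Gamma=N^{-1}\sum_i\Gamma_i$ satisfies $\Gamma'\Gamma\succeq I_r/M$.

The *full* estimator uses all $m\ge r$ averages:
$$(\hat\beta,\hat\theta_1,\dots,\hat\theta_N)=\arg\max_{\beta\in\mathbb R^k,\ \vartheta_i\in\mathbb R^m}\big\langle\ell(y_{it},\beta'x_{it}+\vartheta_i'\bar z_t)\big\rangle. \tag{2}$$

A *reduced* estimator replaces $\bar z_t$ by $r$ linear combinations that span the factors. Only their span matters, so we write them as $\Upsilon\bar z_t$ with $\Upsilon\Gamma=I_r$.

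The *principal components* (PC) estimator of Chen and Zhang uses $\hat\Psi'\bar z_t$, where $\hat\Psi$ holds the first $r$ orthonormal eigenvectors of $T^{-1}\sum_t\bar z_t\bar z_t'$. We grant it the true $r$.

### 2.3 The Estimator of Average Partial Effects

Let $\delta(\beta,c)$ be a three times continuously differentiable partial effect, such as $F(\beta'x^{(1)}+c)-F(\beta'x^{(0)}+c)$. The average partial effect (APE) and its estimator are
$$\bar\delta_0=\langle\delta(\beta_0,c_{it})\rangle,\qquad \hat\delta=\langle\delta(\hat\beta,\hat c_{it})\rangle,\qquad \hat c_{it}=\hat\theta_i'\bar z_t.$$

## 3 Asymptotic Results

Sections 3.1 and 3.2 give the distributions of $\hat\beta$ and $\hat\delta$. Section 3.3 compares variances, and Section 3.4 deals with feasible inference.

### 3.1 Asymptotic Distribution of the Full CCE Estimator

Let $\ell^{(j)}$ be the $j$th derivative of $\ell$ in the index. Let $l^{(j)}_{it}$ be its value at the true index, and put $\omega_{it}=-l_{it}^{(2)}$. Define
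$$A_i=\langle E[\omega]ff'\rangle_i,\qquad P_i=\langle E[\omega x]f'\rangle_iA_i^{-1},\qquad \dot x_{it}=x_{it}-P_if_t,\qquad \Delta=\langle E[\omega\dot x\dot x']\rangle.$$
Let the $m-r$ columns of $U$ be an orthonormal basis of the null space of $\Gamma'$. Terms involving $U$ are absent when $m=r$. Put
$$\Sigma_{ts}=\frac1N\sum_iE[e_{it}e_{is}'],\qquad S_i=\langle E[\omega_{it}]\Sigma_{tt}\rangle_i,\qquad R_i=U'S_iU.$$

**Assumption 2.**

(i) The sequences $(y_{it},x_{it},z_{it})_{t\le T}$ are independent across $i$ and $\alpha$-mixing, with coefficients at most $Me^{-j/M}$ at lag $j$.

(ii) $\ell(y,\cdot)$ is concave and four times continuously differentiable. Each moment of
$$\|x_{it}\|+\|e_{it}\|+\sum_{j=1}^4\sup_{|v|\le1}|\ell^{(j)}(y_{it},\beta_0'x_{it}+c_{it}+v)|$$
is bounded uniformly in $i,t,N,T$.

(iii) $E[l^{(1)}_{it}\mid x_{it},z_{it}]=0$.

(iv) The eigenvalues of $A_i$, $R_i$ and $\Delta$ are at least $1/M$.

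(v) $T\to\infty$ and $1/M\le N/T\le M$.

Part (ii) asks for more moments than Chen and Zhang do, and it uses concavity in place of their compact parameter space. It holds for logit and probit when the data have bounded moments of every order. Part (iii) permits predetermined regressors, but it excludes $y_{it}$ itself from $z_{it}$.

With $\Gamma^+=(\Gamma'\Gamma)^{-1}\Gamma'$, the central objects are
$$\Upsilon_i=\Gamma^+(I_m-S_iUR_i^{-1}U'),\qquad\theta_i=\Upsilon_i'\lambda_i.$$
They satisfy
$$\Upsilon_i\Gamma=I_r,\qquad \Upsilon_iS_iU=0. \tag{3}$$
If $S_i$ is invertible, $\Upsilon_i$ is the GLS matrix $(\Gamma'S_i^{-1}\Gamma)^{-1}\Gamma'S_i^{-1}$.

For the biases, let
$$G_{ts}=\operatorname{diag}(f_tf_s',\,U'\Sigma_{ts}U),\qquad H_i=\operatorname{diag}(A_i,R_i),\qquad Q_i=\frac1T\sum_{t,s}E[l^{(1)}_{it}l^{(1)}_{is}]G_{ts}.$$
With $\xi_{it}=l^{(2)}_{it}\dot x_{it}$ and $\chi_{it}=l^{(3)}_{it}\dot x_{it}$, define
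$$\begin{aligned}
K_t&=\frac1N\sum_iE[\xi_{it}]\theta_i',\qquad C_t=\frac1N\sum_iE[\xi_{it}]\lambda_i',\\
b&=\Big\langle\sum_sE[\xi_{it}l^{(1)}_{is}]\operatorname{tr}(H_i^{-1}G_{st})+\tfrac12E[\chi_{it}]\operatorname{tr}(H_i^{-1}Q_iH_i^{-1}G_{tt})\Big\rangle,\\
d&=\Big\langle E[\xi_{it}e_{it}']\theta_i+\tfrac12E[\chi_{it}]\,\theta_i'\Sigma_{tt}\theta_i+P_i\Upsilon_iS_i\theta_i\Big\rangle.
\end{aligned}\tag{4}$$
Finally, put
$$w_{it}=l^{(1)}_{it}\dot x_{it}+K_te_{it},\qquad \Omega=\operatorname{Var}(\sqrt{NT}\langle w\rangle).$$

**Theorem 1.** *Under Assumptions 1 and 2, problem (2) has a unique solution with probability approaching one, and*
$$\Delta(\hat\beta-\beta_0)=\langle w\rangle+\frac bT+\frac dN+o_P(T^{-1}).$$
*If the eigenvalues of $\Omega$ are bounded away from zero, then $\sqrt{NT}\,\Omega^{-1/2}\langle w\rangle\to_d\mathcal N(0,I_k)$.*

**Remark 1.** The matrices $G_{ts}$, $H_i$ and $Q_i$ are block diagonal, so $b$ splits into two parts. The second is the incidental parameter bias from the $m-r$ extra coefficients per unit. Section 3.4 removes both parts.

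### 3.2 Asymptotic Distribution of the APE Estimator

Let $\delta^\beta_{it},\delta^c_{it},\delta^{cc}_{it}$ be the derivatives of $\delta$ at $(\beta_0,c_{it})$, and set
$$P_i^\delta=-\langle\delta^cf'\rangle_iA_i^{-1},\qquad \xi^\delta_{it}=\delta^c_{it}-l^{(2)}_{it}P_i^\delta f_t,\qquad \chi^\delta_{it}=\delta^{cc}_{it}-l^{(3)}_{it}P_i^\delta f_t.$$
Define $K_t^\delta,C_t^\delta,b^\delta,d^\delta$ by (4), with these three in place of $P_i,\xi_{it},\chi_{it}$. Let
$$\gamma=\langle\delta^\beta_{it}-E[l^{(2)}_{it}x_{it}]P_i^\delta f_t\rangle,\qquad v_{it}=\gamma'\Delta^{-1}w_{it}-l^{(1)}_{it}P_i^\delta f_t+K_t^\delta e_{it},$$
and $\sigma_\delta^2=\operatorname{Var}(\sqrt{NT}\langle v\rangle)$.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\hat\delta-\bar\delta_0=\langle v\rangle+\frac{\gamma'\Delta^{-1}b+b^\delta}{T}+\frac{\gamma'\Delta^{-1}d+d^\delta}{N}+o_P(T^{-1}).$$
*If $\sigma_\delta$ is bounded away from zero, then $\sqrt{NT}\langle v\rangle/\sigma_\delta\to_d\mathcal N(0,1)$.*

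### 3.3 Comparing the Variances

The PC case of the next statement is due to Chen and Zhang (2023). We include it so that all estimators are compared under the same assumptions.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\Upsilon$ be bounded and nonrandom with $\Upsilon\Gamma=I_r$. The reduced estimator satisfies Theorems 1 and 2 with $\Upsilon_i=\Upsilon$, $G_{ts}=f_tf_s'$ and $H_i=A_i$. In particular,*
$$w_{it}=l^{(1)}_{it}\dot x_{it}+C_t\Upsilon e_{it}.$$
*The same holds for the PC estimator with $\Upsilon=\Gamma^+$.*

Write $\Omega(\Upsilon)$ and $\sigma^2_\delta(\Upsilon)$ for the corresponding variances. All the estimators share $\Delta$, so a ranking of $\Omega$ is a ranking of the slope variance $\Delta^{-1}\Omega\Delta^{-1}$.

**Assumption 3.**

(i) $E[l^{(1)}_{it}\mid x_{it},z_{i1},\dots,z_{iT}]=0$.

(ii) $\Sigma_{ts}=\rho_{ts}\Sigma$, where $\Sigma$ and the $T\times T$ matrix $(\rho_{ts})$ are positive semidefinite.

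Part (ii) allows any correlation among the components of $e_{it}$ and any heteroskedasticity across units. It also allows serial correlation and time-varying volatility that are common to the components. Under it, $S_i$ is a multiple of $\Sigma$, so every $\Upsilon_i$ equals
$$\Upsilon_*=\Gamma^+\{I_m-\Sigma U(U'\Sigma U)^{-1}U'\}.$$

**Theorem 3.** *Let Assumptions 1 to 3 hold.*

*(a) For every $\Upsilon$ with $\Upsilon\Gamma=I_r$, including $\Upsilon=\Gamma^+$,*
$$\Omega(\Upsilon)-\Omega=\frac1T\sum_{t,s}\rho_{ts}\,C_t(\Upsilon-\Upsilon_*)\Sigma(\Upsilon-\Upsilon_*)'C_s'\succeq0,$$
*and $\sigma^2_\delta(\Upsilon)\ge\sigma^2_\delta$.*

*(b) Suppose that $z_{it}$ is enlarged, and that the enlarged vector satisfies the assumptions with the same factors. Then $\Omega$ and $\sigma_\delta^2$ weakly decrease.*

Part (b) even covers added variables that load on no factor and do not enter the outcome equation.

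**Remark 2.** By (3), $\Gamma^+=\Upsilon_*$ exactly when $\Gamma'\Sigma U=0$. This is Kruskal's (1968) condition for ordinary and generalized least squares to agree. It holds in the simulations of Chen and Zhang (2023), where $\Sigma$ is diagonal and $\Gamma$ spans two coordinate axes. Those designs therefore cannot display the variance gap.

We next determine which models can have a gap. Suppose that $\ell$ is a correctly specified log likelihood that satisfies Assumption 2(ii) whenever the regressors are bounded. Suppose also that, at index $v$, its score has mean zero and variance $\varpi(v)=-E_v\ell^{(2)}(y,v)$, with $\varpi$ positive and continuous on $\mathbb R$.

Call a design *standard* if it satisfies Assumptions 1 and 2 and the following conditions:

- $z_{it}=(1,x_{it}')'$, and the first factor equals one;
- observations are independent over $i$ and $t$;
- the law of $e_{it}$ does not depend on $t$.

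Standard designs satisfy Assumption 3.

**Theorem 4.** *If $\log\varpi$ is affine, then $C_t=0$ in every standard design, and the full and PC slope estimators have the same asymptotic variance. Otherwise, for every $B<\infty$ there is a standard design with two regressors in which the asymptotic variance of the PC estimator of the first slope exceeds $B$ times that of the full estimator.*

The first case contains the Gaussian linear model and the Poisson model of Example 2. This explains why the gain is absent from the standard linear theory. Binary choice models fall in the second case. For them
$$\int_{\mathbb R}\sqrt{\varpi(v)}\,dv=\int_0^1\{F(1-F)\}^{-1/2}\,dF=\pi,$$
whereas the integral would be infinite if $\log\varpi$ were affine.

**Remark 3.** Section 4 shows that Assumption 3(ii) cannot simply be dropped from Theorem 3. The possible loss is bounded, however. Suppose that Assumption 3(i) holds, that $\Sigma_{tt}=\Sigma$ for all $t$, and that
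$$c_1(I_T\otimes\Sigma)\preceq(\Sigma_{ts})_{t,s}\preceq c_2(I_T\otimes\Sigma),\qquad 0<c_1\le c_2.$$
Then $\Omega\preceq(c_2/c_1)\,\Omega(\Upsilon)$ for every reduction $\Upsilon$.

### 3.4 Bias Correction and Variance Estimation

One cannot simply substitute $\hat\theta_i$ into (4). By Lemma 3 below, its error in the directions $U$ is of order $\sqrt{N/T}$, and it does not vanish in general. We remove that error without estimating $U$ or $r$.

Let hats on derivatives denote evaluation at $(\hat\beta,\hat c_{it})$. Let $\hat e_{it}$ be the residual from the least squares regression of $z_{it}$ on $\bar z_t$ for unit $i$. Define
$$\hat\Sigma_t=\frac1N\sum_i\hat e_{it}\hat e_{it}',\qquad \hat S_i=\langle\hat\omega_{it}\hat\Sigma_t\rangle_i,\qquad \hat H_i=\langle\hat\omega\bar z\bar z'\rangle_i,$$
and
$$\check\theta_i=\big(I_m-N^{-1}\hat H_i^{-1}\hat S_i\big)\hat\theta_i. \tag{5}$$

Put $\hat P_i=\langle\hat\omega x\bar z'\rangle_i\hat H_i^{-1}$ and $\hat P_i^\delta=-\langle\hat\delta^c\bar z'\rangle_i\hat H_i^{-1}$. Form $\hat{\dot x}_{it},\hat\xi_{it},\hat\chi_{it},\hat\Delta,\hat\gamma$ and their APE versions by using estimated derivatives, dropping expectations, and replacing $P_if_t$ by $\hat P_i\bar z_t$.

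With the Newey and West (1987) weights $\kappa_{ts}=(1-|t-s|/L)_+$, let
$$\begin{aligned}
\hat Q_i&=\frac1T\sum_{t,s}\kappa_{ts}\hat l^{(1)}_{it}\hat l^{(1)}_{is}\bar z_t\bar z_s',\qquad \hat K_t=\frac1N\sum_i\hat\xi_{it}\check\theta_i',\\
\hat b&=\Big\langle\sum_s\kappa_{ts}\hat\xi_{it}\hat l^{(1)}_{is}\,\bar z_t'\hat H_i^{-1}\bar z_s+\tfrac12\hat\chi_{it}\,\bar z_t'\hat H_i^{-1}\hat Q_i\hat H_i^{-1}\bar z_t\Big\rangle,\\
\hat d&=\Big\langle\hat\xi_{it}\hat e_{it}'\check\theta_i+\tfrac12\hat\chi_{it}\,\check\theta_i'\hat\Sigma_t\check\theta_i+\hat P_i\hat S_i\check\theta_i\Big\rangle,\\
\hat w_{it}&=\hat l^{(1)}_{it}\hat{\dot x}_{it}+\hat K_t\hat e_{it},\qquad \hat\Omega=\Big\langle\sum_s\kappa_{ts}\hat w_{it}\hat w_{is}'\Big\rangle.
\end{aligned}$$
Define $\hat b^\delta,\hat d^\delta,\hat v_{it},\hat\sigma^2_\delta$ in the same way. The corrected estimators are
$$\hat\beta_{ABC}=\hat\beta-\hat\Delta^{-1}\Big(\frac{\hat b}T+\frac{\hat d}N\Big),\qquad \hat\delta_{ABC}=\hat\delta-\hat\gamma'(\hat\beta-\hat\beta_{ABC})-\frac{\hat b^\delta}T-\frac{\hat d^\delta}N.$$

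**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $L\to\infty$ with $L=O(T^a)$ for some $a<1/2$. Then $\max_i\|\check\theta_i-\theta_i\|=o_P(1)$. The estimators of $\Delta,\gamma,b,d,b^\delta,d^\delta,\Omega,\sigma_\delta^2$ have errors $o_P(1)$. Under the nondegeneracy conditions of Theorems 1 and 2,*
$$\sqrt{NT}\,\hat\Omega^{-1/2}\hat\Delta(\hat\beta_{ABC}-\beta_0)\to_d\mathcal N(0,I_k),\qquad \sqrt{NT}\,\frac{\hat\delta_{ABC}-\bar\delta_0}{\hat\sigma_\delta}\to_d\mathcal N(0,1).$$

The variance gains of Section 3.3 thus carry over to correctly centred confidence intervals.

## 4 A Numerical Illustration

The following numbers are computed from the asymptotic formulas, not by simulation. Consider a logit model with one factor, $z_{it}=x_{it}$, and
$$x_{it,1}=f_t+\epsilon_{it,1},\qquad x_{it,2}=f_t+\sigma\epsilon_{it,2},\qquad \beta_0=(2\log3,\,0)',\qquad\lambda_i=-3\log3.$$
The factor alternates between 1 and 3. The $\epsilon$'s are independent random signs, and the outcomes are conditionally independent.

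The index is $(2\epsilon_{it,1}-f_t)\log3$. For $\epsilon_{it,1}=1$ and $-1$, the weight $\omega_{it}$ is $3/16$ and $27/784$ when $f_t=1$. It is $3/16$ and $243/59536$ when $f_t=3$. Hence
$$\dot x_{it,1}=\epsilon_{it,1}-0.36138f_t,\qquad \dot x_{it,2}=\sigma\epsilon_{it,2}.$$
The matrix $\Delta$ is diagonal with $\Delta_{11}=0.03984$, and $E[\omega_{it}\dot x_{it,1}]$ alternates between $0.03643$ and $-0.01214$.

The asymptotic variance for the first slope is therefore $\Delta_{11}^{-1}(1+0.201V)$, where $V=\Upsilon\Sigma\Upsilon'$. This is $V=(1+\sigma^2)/4$ for PC and $V=\sigma^2/(1+\sigma^2)$ for the full estimator.

**Table 2: Asymptotic variance relative to the estimator that observes the factor**

| $\sigma$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| PC, with the true $r$ | 1.10 | 1.25 | 2.31 | 6.08 |
| All averages | 1.10 | 1.16 | 1.19 | 1.20 |

Dividing the second regressor by $\sigma$ would close the gap in this example. The precision of the PC estimator thus depends on units of measurement. The full estimator is invariant to every nonsingular linear transformation of $z_{it}$.

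To see the role of separability, take $\sigma<1$ and let $\epsilon_{it,2}$ alone be a stationary symmetric Markov chain with first autocorrelation $\varphi$. The first entry of $C_t$ has a nonzero time average, so the variance contributed by $\epsilon_{it,2}$ diverges as $\varphi\to1$. The full estimator gives this noise the weight $1/(1+\sigma^2)$, which exceeds the PC weight $1/2$. The ranking is therefore reversed for $\varphi$ close to one.

## 5 Conclusion

In nonlinear panels, the combinations of cross-sectional averages that contain no factor still carry information about the error in the factor estimates. The unreduced CCE estimator uses this information automatically. Under a Gauss–Markov condition it is at least as precise as every reduced estimator, and inference with it does not require the number of factors.

The comparison is among estimators built on the averages. We make no claim of efficiency relative to methods that also use the outcomes to estimate the factors. The results hold $m$ fixed, and how fast $m$ may grow with $T$ remains open.

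## Appendix A: Proofs of the Main Results

Assumptions 1 and 2 hold throughout. Write $X=\tilde O(a_T)$ if $\max\|X\|=O_P(T^\epsilon a_T)$ for every $\epsilon>0$. The maximum runs over the units, dates and lags on which $X$ depends.

Such bounds can be multiplied and averaged. By Markov's inequality and a union bound, $X=\tilde O(a_T)$ whenever $\|X\|_{L^p}\le C_pa_T$ uniformly, for every $p$. In particular, the envelope in Assumption 2(ii) is $\tilde O(1)$. It controls all Taylor remainders of $\ell$ below.

### A.1 Proofs of Theorems 1 and 2

Call an array $\zeta_{it}$ *regular* if it is a nonrandom function of $(y_{it},x_{it},z_{it})$ and each of its moments is uniformly bounded. The function may depend on $i,t,N,T$.

A *basic process* is either $t\mapsto\zeta_{it}$ for one unit $i$, or
$$t\mapsto\tilde\zeta_t=N^{-1/2}\sum_i(\zeta_{it}-E\zeta_{it}),$$
with $\zeta$ regular and scalar. It may be shifted by any lag, and it is set to zero outside the sample.

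**Lemma 1.** *Let each of $Z^1,\dots,Z^p$ be a product of a fixed number of basic processes. Then, uniformly in the units and lags involved,*
$$\sum_{t_1,\dots,t_p}|\operatorname{cum}(Z^1_{t_1},\dots,Z^p_{t_p})|\le CT.$$
*For any such product $Z$, we have $Z_t=\tilde O(1)$ and $T^{-1}\sum_t(Z_t-EZ_t)=\tilde O(T^{-1/2})$.*

*Proof.* We use two standard results.

- Davydov's inequality: $|\operatorname{Cov}(X,Y)|\le8\alpha^{1/2}\|X\|_4\|Y\|_4$, where $\alpha$ is the mixing coefficient between $X$ and $Y$ (Hall and Heyde, 1980, Corollary A.2).
- The Leonov–Shiryaev formula: a joint cumulant of products is a sum, over the partitions of their factors that connect all the products, of the product of the cumulants of the blocks (Brillinger, 1981, Theorem 2.3.2).

First take $j\ge2$ regular variables from one unit, with dates spanning $D\ge1$ periods. Split them at the largest gap, which is at least $D/(j-1)$, and replace the later group by an independent copy. Their joint cumulant becomes zero. By Davydov's inequality, each joint moment changes by at most $Cq^D$ for some $q<1$. A cumulant is a polynomial in these bounded moments, so the original cumulant is at most $Cq^D$. The bound is trivial for $D=0$.

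The same bound holds for $j\ge2$ basic processes. Indeed, by multilinearity and independence, only terms drawn from a single unit survive. There is at most one such term if some process belongs to a fixed unit. Otherwise there are $N$ terms, with weight $N^{-j/2}$. The means of basic processes are bounded as well.

Now apply the Leonov–Shiryaev formula. For each partition, join two products if they share a block, and choose a spanning tree of this connected graph. A block accounts for fewer than $p$ edges of the tree. The term of the partition is therefore at most
$$C\prod_{(a,a')\in\text{tree}}q^{|t_a-t_{a'}+j_{aa'}|/p}$$
for some fixed shifts $j_{aa'}$. Summing over dates, starting from the leaves, gives $O(T)$.

Finally, express moments through cumulants. This shows that $Z_t$ has bounded moments. It also gives $E|\sum_t(Z_t-EZ_t)|^p\le C_pT^{p/2}$ for even $p$, because a partition without singletons has at most $p/2$ blocks. ∎

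Put $\varepsilon_t=\sqrt N\bar e_t=\tilde O(1)$. For a regular scalar $\zeta$, independence across units gives
$$E[\zeta_{it}\varepsilon_t]=N^{-1/2}E[\zeta_{it}e_{it}],\qquad E[\zeta_{it}\varepsilon_t\varepsilon_t']=E[\zeta_{it}]\Sigma_{tt}+O(N^{-1}).$$
By Lemma 1, each of
$$\langle\zeta-E\zeta\rangle_i,\qquad\langle\zeta\varepsilon\rangle_i,\qquad\langle\zeta\varepsilon\varepsilon'\rangle_i-\langle E[\zeta]\Sigma_{tt}\rangle_i\tag{A.1}$$
is $\tilde O(T^{-1/2})$.

Moreover, $\langle\zeta-E\zeta\rangle=N^{-1/2}T^{-1}\sum_t\tilde\zeta_t$ and $\langle(\zeta-E\zeta)\bar e\rangle=(NT)^{-1}\sum_t\tilde\zeta_t\varepsilon_t$. Lemma 1 therefore gives
$$\begin{aligned}
\langle\zeta-E\zeta\rangle&=\tilde O(T^{-1}),\\
\langle\zeta\bar e\rangle&=\langle E[\zeta]\bar e\rangle+N^{-1}\langle E[\zeta e]\rangle+\tilde O(T^{-3/2})=\tilde O(T^{-1}).
\end{aligned}\tag{A.2}$$

Define
$$D_i=\begin{pmatrix}\Upsilon_i\\ \sqrt NU'\end{pmatrix},\qquad g_t=\begin{pmatrix}f_t\\U'\varepsilon_t\end{pmatrix},\qquad h_{it}=D_i\bar z_t=g_t+\begin{pmatrix}\Upsilon_i\bar e_t\\0\end{pmatrix}.$$
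The matrix $D_i$ is invertible, because $D_i(\Gamma,U)$ is block triangular with diagonal blocks $I_r$ and $\sqrt NI_{m-r}$. Also, $E[g_tg_s']=G_{ts}$.

Call a regular array *balanced* if $\langle E[\zeta]f\rangle_i=0$ for every $i$. The arrays $l^{(1)}$ and $\xi^\delta$, and the coordinates of $\xi$ and $e$, are balanced.

**Lemma 2.** *Let $\zeta$ be regular and scalar.*

*(a) Both $\langle\zeta gg'\rangle_i$ and $\langle\zeta hh'\rangle_i$ equal $\langle E[\zeta]G_{tt}\rangle_i+\tilde O(T^{-1/2})$. For $\zeta=\omega$ the leading term is $H_i$.*

*(b) $\langle\zeta h\rangle_i=\langle\zeta g\rangle_i+\tilde O(T^{-1})$. If $\zeta$ is balanced, both averages are $\tilde O(T^{-1/2})$.*

*(c) $\langle\omega\,\Upsilon_i\bar e\,h'\rangle_i=\tilde O(T^{-1})$.*

*Proof.* Parts (a) and (b) follow directly from (A.1). In (c), the first $r$ columns are
$$N^{-1/2}\Upsilon_i\langle\omega\varepsilon f'\rangle_i+\tilde O(T^{-1})=\tilde O(T^{-1}).$$
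The remaining columns are $N^{-1/2}\{\Upsilon_iS_iU+\tilde O(T^{-1/2})\}$, and $\Upsilon_iS_iU=0$ by (3). ∎

Part (c) is where the GLS weights enter. For other weights, the last $m-r$ columns would be of order $T^{-1/2}$.

**Lemma 3.** *Let $\alpha_i=H_i^{-1}\langle l^{(1)}g\rangle_i=\tilde O(T^{-1/2})$. With probability approaching one, (2) has a unique solution. It satisfies*
$$\hat\beta-\beta_0=\tilde O(T^{-1}),\qquad\hat\theta_i=\theta_i+D_i'\hat\alpha_i,\qquad\hat\alpha_i=\alpha_i+\tilde O(T^{-1}).$$
*Consequently, $\hat c_{it}-c_{it}=\theta_i'\bar e_t+\hat\alpha_i'h_{it}=\tilde O(T^{-1/2})$.*

*Proof.* Use the bijective parametrization
$$\beta=\beta_0+\tau,\qquad \vartheta_i=\theta_i-\Upsilon_i'P_i'\tau+D_i'a_i.$$
The index then differs from its true value by
$$\eta_{it}=\theta_i'\bar e_t+\tau'\tilde x_{it}+a_i'h_{it},\qquad\tilde x_{it}=\dot x_{it}-P_i\Upsilon_i\bar e_t.$$

Lemma 2 and (A.2) give
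$$\langle\omega\tilde xh'\rangle_i=\tilde O(T^{-1/2}),\qquad\langle\omega\tilde x\tilde x'\rangle=\Delta+\tilde O(T^{-1/2}).$$
They also show that $\langle\omega h\theta_i'\bar e\rangle_i$, $\langle l^{(1)}\tilde x\rangle$ and $\langle\omega\tilde x\theta_i'\bar e\rangle$ are $\tilde O(T^{-1})$.

Fix $\epsilon\in(0,1/10)$ and put $\varrho=T^{-1/2+\epsilon}$. Let $\mathcal K$ be the set where $\|\tau\|\le\varrho$ and $\max_i\|a_i\|\le\varrho$. Uniformly on $\mathcal K$, the derivative of $\ell$ at the shifted index is $l^{(1)}_{it}-\omega_{it}\eta_{it}+\tilde O(\varrho^2)$. The normalized scores for $\tau$ and $a_i$ are therefore
$$\mathcal S_0=-\Delta\tau+\tilde O(\varrho^2),\qquad\mathcal S_i=H_i(\alpha_i-a_i)+\tilde O(\varrho^2). \tag{A.3}$$

It follows that, with probability approaching one, the continuous map
$$(\tau,(a_i))\mapsto\big(\tau+\Delta^{-1}\mathcal S_0,\ (a_i+H_i^{-1}\mathcal S_i)\big)$$
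sends $\mathcal K$ into itself. Brouwer's theorem gives a critical point, which is a global maximizer by concavity.

At that point, minus the Hessian in the direction $(\tau,(a_i))$ is
$$\tau'\Delta\tau+\frac1N\sum_ia_i'H_ia_i+\tilde O(\varrho)\Big(\|\tau\|^2+\frac1N\sum_i\|a_i\|^2\Big).$$
This form is positive definite with probability approaching one, so the maximizer is unique.

Since $\epsilon$ was arbitrary, (A.3) gives $\tau=\tilde O(T^{-1})$ and $a_i=\alpha_i+\tilde O(T^{-1})$ at the maximizer. Take $\hat\alpha_i=a_i-(\tau'P_i,0)'$. ∎

The next lemma deals with the dependence across units created by the shared regressor $U'\varepsilon_t$.

**Lemma 4.** *Let $\zeta$ be balanced and scalar, and let $W_i$ be bounded nonrandom matrices. Put $X_i=\sqrt T\langle\zeta g\rangle_i$ and $Y_i=\sqrt T\langle l^{(1)}g\rangle_i$. Then*
$$\frac1N\sum_iX_i'W_iY_i=\Big\langle\sum_sE[\zeta_{it}l^{(1)}_{is}]\operatorname{tr}(W_iG_{st})\Big\rangle+o_P(1).$$

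*Proof.* Assumption 2(iii) gives $EY_i=0$, and balance gives $EX_i=O(1)$. By Lemma 1, joint cumulants of order $p\ge2$ of coordinates of these vectors are $O(T^{1-p/2})$.

Let the superscript $-i$ mean that $N^{-1/2}e_{it}$ is deleted from $\varepsilon_t$. By Lemma 1, the coordinates of $X_j-X_j^{-i}$ and $Y_j-Y_j^{-i}$ have variance $O(T^{-1})$ for all $i,j$. The deletion therefore changes covariances by $O(T^{-1/2})$.

Since $g^{-i}$ is independent of unit $i$,
$$\operatorname{Cov}(Y_i^{-i},X_i^{-i})=\frac1T\sum_{t,s}E[\zeta_{it}l^{(1)}_{is}]\{G_{st}+O(N^{-1})\}.$$
The coefficients $E[\zeta_{it}l^{(1)}_{is}]$ decay geometrically in $|t-s|$. Hence the left side in the lemma has the stated mean, up to $O(T^{-1/2})$.

Now let $j\ne i$. Given all units other than $i$, the vectors $X_j^{-i}$ and $Y_j^{-i}$ are fixed and $Y_i^{-i}$ has mean zero. Thus $\operatorname{Cov}(Y_i,X_j)$ and $\operatorname{Cov}(Y_i,Y_j)$ are $O(T^{-1/2})$.

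Expand $\operatorname{Cov}(X_i'W_iY_i,X_j'W_jY_j)$ by the Leonov–Shiryaev formula. Every term contains one of the following:

- a mean of $Y_i$ or $Y_j$, which is zero;
- a cumulant of order at least three;
- one of the two covariances just bounded.

The covariance is therefore $O(T^{-1/2})$. The terms with $i=j$ are bounded, so the variance of the average tends to zero. ∎

We treat slopes and partial effects together. Let $\phi_{it}(\beta,c)$ be either a coordinate of $\ell^{(1)}(y_{it},\beta'x_{it}+c)x_{it}$ or the function $\delta(\beta,c)$. Let $P_i,\xi,\chi,K_t,b,d$ denote the corresponding row or APE version. Define
$$\psi_{it}(\beta,c)=\phi_{it}(\beta,c)-\ell^{(1)}(y_{it},\beta'x_{it}+c)P_if_t.$$
Without arguments, $\psi$ and its derivatives are evaluated at $(\beta_0,c_{it})$. There $\partial_c\psi=\xi$ and $\partial_c^2\psi=\chi$.

**Lemma 5.**
$$\langle\phi(\hat\beta,\hat c)\rangle=\langle\psi_{it}+K_te_{it}\rangle+\langle E\partial_\beta\psi\rangle'(\hat\beta-\beta_0)+\frac bT+\frac dN+o_P(T^{-1}).$$

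*Proof.* **Step 1.** The first-order condition for $\vartheta_i$ is $\langle\hat l^{(1)}\bar z\rangle_i=0$. Multiplying it by $P_i\Upsilon_i$ gives
$$\langle\phi(\hat\beta,\hat c)\rangle=\langle\psi(\hat\beta,\hat c)\rangle-\langle\hat l^{(1)}P_i\Upsilon_i\bar e\rangle.$$
By Lemma 3,
$$\hat l^{(1)}=l^{(1)}-\omega\theta_i'\bar e-\omega h'\hat\alpha_i+\tilde O(T^{-1}).$$
The first term contributes $\tilde O(T^{-3/2})$, by (A.2) and Assumption 2(iii). So does the third, by Lemma 2(c). Applying (A.1) to the second gives
$$-\langle\hat l^{(1)}P_i\Upsilon_i\bar e\rangle=N^{-1}\langle P_i\Upsilon_iS_i\theta_i\rangle+\tilde O(T^{-3/2}).$$

**Step 2.** Taylor's theorem, Lemma 3 and (A.2) give
$$\begin{aligned}\langle\psi(\hat\beta,\hat c)\rangle={}&\langle\psi\rangle+\langle E\partial_\beta\psi\rangle'(\hat\beta-\beta_0)+\langle\xi\theta_i'\bar e\rangle+\langle\xi h'\hat\alpha_i\rangle\\&+\tfrac12\langle\chi(\theta_i'\bar e+\alpha_i'g)^2\rangle+\tilde O(T^{-3/2}).\end{aligned}$$

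**Step 3.** By (A.2),
$$\langle\xi\theta_i'\bar e\rangle=\langle K_te_{it}\rangle+N^{-1}\langle E[\xi e']\theta_i\rangle+\tilde O(T^{-3/2}).$$
Since $\xi$ is balanced, Lemmas 2(b) and 3 give
$$\langle\xi h'\hat\alpha_i\rangle=\frac1N\sum_i\langle\xi g\rangle_i'H_i^{-1}\langle l^{(1)}g\rangle_i+\tilde O(T^{-3/2}).$$
By Lemma 4, this is $T^{-1}$ times the first term of $b$, up to $o_P(T^{-1})$.

**Step 4.** We expand the square in Step 2. By (A.1),
$$\langle\chi(\theta_i'\bar e)^2\rangle=N^{-1}\langle E[\chi]\theta_i'\Sigma_{tt}\theta_i\rangle+\tilde O(T^{-3/2}).$$

For the cross term, let $\nu_i=\langle E[\chi_{it}]E[g_t\varepsilon_t']\rangle_i\theta_i$, which is bounded and nonrandom. By (A.1),
$$\langle\chi\,\theta_i'\bar e\,g'\alpha_i\rangle=N^{-1/2}\langle l^{(1)}\nu_i'H_i^{-1}g\rangle+\tilde O(T^{-3/2}).$$
The average on the right is $\tilde O(T^{-1})$, by (A.2) and Assumption 2(iii). The cross term is thus $\tilde O(T^{-3/2})$.

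Finally, Lemma 2(a) gives
$$\langle\chi(\alpha_i'g)^2\rangle=\frac1N\sum_i\alpha_i'\langle E[\chi]G_{tt}\rangle_i\alpha_i+\tilde O(T^{-3/2}).$$
Apply Lemma 4 with $\zeta=l^{(1)}$ and $W_i=H_i^{-1}\langle E[\chi]G_{tt}\rangle_iH_i^{-1}$. Half of the last display is then $T^{-1}$ times the second term of $b$, up to $o_P(T^{-1})$. Adding the terms proves the lemma. ∎

**Proof of Theorems 1 and 2.** For the slopes, the first-order condition gives $\langle\phi(\hat\beta,\hat c)\rangle=0$, and $\psi=l^{(1)}\dot x$. Since $\omega\dot x$ is balanced,
$$\langle E\partial_{\beta'}\psi\rangle=-\langle E[\omega\dot xx']\rangle=-\Delta.$$
Lemma 5 yields the expansion in Theorem 1.

For the APE, $\langle\psi\rangle=\bar\delta_0-\langle l^{(1)}P_i^\delta f\rangle$ and $\langle E\partial_\beta\psi\rangle=\gamma$. Lemma 5 and Theorem 1 yield the expansion in Theorem 2.

The sums $T^{-1/2}\sum_tw_{it}$ are independent across $i$ and have mean zero. Their fourth moments are bounded by Lemma 1. The same holds for $v_{it}$, so Lyapunov's central limit theorem applies. ∎

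### A.2 Proofs of the Other Results

**Proof of Proposition 1.** For nonrandom $\Upsilon$, apply Theorems 1 and 2 with $\Upsilon z_{it}$ in place of $z_{it}$, so that $m=r$.

For PC, let $\hat V=T^{-1}\sum_t\bar z_t\bar z_t'$. Then $\hat V=\Gamma\langle ff'\rangle\Gamma'+o_P(1)$ and $\langle ff'\rangle\succeq A_i/\max_tE\omega_{it}$. The first $r$ eigenvalues of $\hat V$ are thus bounded away from zero with probability approaching one.

By (A.1), $U'\hat V=\tilde O(T^{-1})$. The eigenvector equation then gives $U'\hat\Psi=\tilde O(T^{-1})$. Since $\Gamma\Gamma^++UU'=I_m$, we have $(\hat\Psi'\Gamma)(\Gamma^+\hat\Psi)=I_r+o_P(1)$, so $(\hat\Psi'\Gamma)^{-1}=O_P(1)$. Hence
$$(\hat\Psi'\Gamma)^{-1}\hat\Psi'\bar z_t=\Gamma^+\bar z_t+(\hat\Psi'\Gamma)^{-1}\hat\Psi'UU'\bar e_t=\Gamma^+\bar z_t+\tilde O(T^{-3/2}).$$

When $m=r$, we have $g_t=f_t$. The proofs above then use the proxy error only through (A.1), (A.2) and its order $\tilde O(T^{-1/2})$. All three are unaffected by a perturbation of order $\tilde O(T^{-3/2})$. ∎

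**Proof of Theorem 3 and Remark 3.** Assumption 3(i) gives $E[l^{(1)}_{it}\dot x_{it}e_{is}']=0$ for all $t,s$. Hence
$$\Omega(\Upsilon)=\Omega_0+\frac1T\sum_{t,s}C_t\Upsilon\Sigma_{ts}\Upsilon'C_s', \tag{A.4}$$
where $\Omega_0\succeq0$ does not depend on $\Upsilon$. By Theorem 1, $\Omega=\Omega(\Upsilon_*)$.

Since $(\Upsilon-\Upsilon_*)\Gamma=0$, we have $\Upsilon-\Upsilon_*=(\Upsilon-\Upsilon_*)UU'$. Together with $\Upsilon_*\Sigma U=0$, this gives the classical Gauss–Markov identity
$$\Upsilon\Sigma\Upsilon'-\Upsilon_*\Sigma\Upsilon_*'=(\Upsilon-\Upsilon_*)\Sigma(\Upsilon-\Upsilon_*)'. \tag{A.5}$$
Substituting into (A.4) gives the formula in (a). The result is positive semidefinite because the Kronecker product of $(\rho_{ts})$ and the right side of (A.5) is. For the APE, replace $C_t$ by $\gamma'\Delta^{-1}C_t+C_t^\delta$.

For (b), write the original vector as $W$ times the enlarged one. The original full estimator has the same variance as the reduction $\Upsilon_*W$ of the enlarged vector, so (a) applies.

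In the setting of Remark 3, (A.4) and $\Omega=\Omega(\Upsilon_*)$ still hold. By (A.5),
$$\Omega-\Omega_0\preceq c_2\langle C_t\Upsilon_*\Sigma\Upsilon_*'C_t'\rangle\preceq c_2\langle C_t\Upsilon\Sigma\Upsilon'C_t'\rangle\preceq\frac{c_2}{c_1}\{\Omega(\Upsilon)-\Omega_0\}.$$
The claim follows because $c_2\ge c_1$. ∎

**Proof of Theorem 4.** Suppose that $\varpi(v)=c_0e^{c_1v}$. Write $x_{it}=\Gamma_i^xf_t+e^x_{it}$ for the relevant rows of (1). Then
$$\frac{E[\omega_{it}x_{it}]}{E[\omega_{it}]}=\Gamma_i^xf_t+\frac{E[e^x_{it}\exp(c_1\beta_0'e^x_{it})]}{E[\exp(c_1\beta_0'e^x_{it})]}.$$
The last ratio does not depend on $t$, and $f_t$ contains a constant. The right side is therefore linear in $f_t$, so it equals $P_if_t$. Hence $E[\omega_{it}\dot x_{it}]=0$ and $C_t=0$.

Now suppose that $\log\varpi$ is not affine. A continuous function whose increments do not depend on the starting point is affine. There is therefore $\beta_1<0$ for which
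$$\mu(a)=\frac{\varpi(a+\beta_1)-\varpi(a-\beta_1)}{\varpi(a+\beta_1)+\varpi(a-\beta_1)}$$
is not constant. Being bounded, $\mu$ is not affine, so its graph contains three points that are not collinear. Let $a_t$ cycle through their abscissae.

With independent random signs $\epsilon_{it,1},\epsilon_{it,2}$ and $\sigma>0$, set
$$f_t=(1,a_t)',\qquad x_{it}=(a_t+\epsilon_{it,1},\ a_t+\sigma\epsilon_{it,2})',\qquad\beta_0=(\beta_1,0)',\qquad\lambda_i=(0,1-\beta_1)'.$$
The index is $a_t+\beta_1\epsilon_{it,1}$. Let $p$ be the affine least squares fit of $\mu(a_t)$ on $a_t$, with weights $\bar\omega_t=E\omega_{it}$. Then
$$\dot x_{it}=(\epsilon_{it,1}-p(a_t),\ \sigma\epsilon_{it,2})'.$$
The matrix $\Delta$ is diagonal and positive definite, and $U'\Sigma U=(1+\sigma^2)/2$. The design is thus standard.

The first row of $C_t$ is $-\bar\omega_t\{\mu(a_t)-p(a_t)\}\lambda_i'$, and the information equality gives $\Omega_0=\Delta$. By (A.4), the asymptotic variance for the first slope is the limit of
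$$\Delta_{11}^{-1}+\Delta_{11}^{-2}(1-\beta_1)^2\big\langle\bar\omega_t^2\{\mu(a_t)-p(a_t)\}^2\big\rangle\,(\Upsilon\Sigma\Upsilon')_{22}.$$
The average has a positive limit because the three points are not collinear. Neither it nor $\Delta_{11}$ depends on $\sigma$. The last factor is $(1+\sigma^2)/4$ for $\Gamma^+$ and $\sigma^2/(1+\sigma^2)<1$ for $\Upsilon_*$. Choosing $\sigma$ large proves the claim. ∎

**Proof of Theorem 5.** Write $\approx$ for equality up to $\tilde O(T^{-1/2})$. We treat slopes and the APE together, as in Lemma 5. By Lemma 3, every estimated derivative is $\approx$ its true value.

**Step 1: residuals.** The residual $\hat e_{it}$ is also the residual from regressing $e_{it}-\Gamma_i\Upsilon_i\bar e_t$ on $h_{it}$. By Lemma 2(a),
$$\langle hh'\rangle_i\approx\langle G_{tt}\rangle_i\succeq H_i/\max_tE\omega_{it}.$$
Since $e$ is balanced, the regression coefficient is $\approx0$. Thus $\hat e_{it}\approx e_{it}$. Lemma 1 then gives $\hat\Sigma_t\approx\Sigma_{tt}$ and $\hat S_i\approx S_i$.

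**Step 2: coefficients on the averages.** Let $J_i=D_i\hat H_iD_i'=\langle\hat\omega hh'\rangle_i\approx H_i$. Then
$$N^{-1}\hat H_i^{-1}=N^{-1}D_i'J_i^{-1}D_i\approx UR_i^{-1}U'.$$
By Lemma 3, $\hat\theta_i\approx\theta_i+U\pi_i$ for some $\pi_i=\tilde O(1)$. Since $U'S_i\theta_i=0$,
$$\check\theta_i\approx(I_m-UR_i^{-1}U'S_i)(\theta_i+U\pi_i)=\theta_i.$$

**Step 3: projection coefficients.** By the definition of $\hat P_i$,
$$\hat P_i-P_i\Upsilon_i=-\big\langle(\partial_c\hat\phi+\hat\omega P_i\Upsilon_i\bar z)h'\big\rangle_iJ_i^{-1}D_i.$$
The expression in parentheses is $\approx\xi_{it}$, which is balanced. The time average is therefore $\approx0$. It follows that
$$\hat P_i\bar z_t\approx P_if_t,\qquad \hat P_i\approx P_i\Upsilon_i+\Pi_iU',\qquad \Pi_i=\tilde O(1).$$
Using $U'S_i\theta_i=0$ again gives $\hat P_i\hat S_i\check\theta_i\approx P_i\Upsilon_iS_i\theta_i$.

Together with Lemma 1 and (A.2), these bounds show that each of $\hat\xi,\hat\chi,\hat\Delta,\hat\gamma,\hat K_t,\hat d,\hat w,\hat v$ is $\approx$ its target.

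**Step 4: sums over lags.** The estimator $\hat b$ is unchanged when $\bar z_t$, $\hat H_i$ and $\hat Q_i$ are replaced by $h_{it}$, $J_i$ and $D_i\hat Q_iD_i'$.

For regular $\zeta$, Lemma 1 gives, uniformly in $i$ and the lag $j$,
$$\frac1T\sum_t\zeta_{it}l^{(1)}_{i,t+j}h_{i,t+j}h_{it}'\approx\frac1T\sum_tE[\zeta_{it}l^{(1)}_{i,t+j}]G_{t+j,t}.$$
To evaluate the mean, replace $h$ by $g^{-i}$, which changes it by $O(T^{-1/2})$.

Summing over $|j|\le L$, the sampling and estimation errors total $\tilde O(LT^{-1/2})=o_P(1)$. The kernel weights add a nonrandom error $O(L^{-1})$, because the covariances decay geometrically.

Taking $\zeta=\xi$ proves consistency of the first term of $\hat b$. Taking $\zeta=l^{(1)}$ gives $\max_i\|D_i\hat Q_iD_i'-Q_i\|=o_P(1)$. Together with $\langle\hat\chi hh'\rangle_i\approx\langle E[\chi]G_{tt}\rangle_i$, this proves consistency of the second term.

The same argument, applied to the mean-zero regular arrays $w$ and $v$, proves consistency of $\hat\Omega$ and $\hat\sigma^2_\delta$. The limit laws now follow from Theorems 1 and 2. ∎
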